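\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,natbib,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\vol}{vol}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}

\title{The Achievable Regret Tails of Bayesian Optimization\\ with Mat\'ern Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
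\maketitle

\begin{abstract}
We consider Bayesian optimization of a Gaussian process (GP) sample path with a Mat\'ern kernel of any smoothness $\nu>0$ in any dimension $d$.
GP-UCB must be tuned to a failure probability $\delta$, whereas GP Thompson sampling (GP-TS) needs no tuning but can have heavy-tailed regret.
We determine, up to constant factors, all regret tails that a single algorithm can have, over all $\delta$ that are at most a fixed inverse power of the horizon $T$.
We show that
(i) the regret quantiles of every algorithm obey an explicit inequality for each pair of confidence levels;
(ii) every function obeying these inequalities is attained, at all levels at once, by GP-TS with a nonlinear exploration bonus;
(iii) a bound $T^a\log^p(T/\delta)$ can hold for all $\delta$ if and only if $p\ge\frac12$ and $a\ge\max\{\frac12,\frac{2\nu+d}{2\nu+d+2\nu p}\}$; and
(iv) an algorithm that makes $N\ge1$ clearly suboptimal queries on average has linear regret with probability at least $\exp(-O(N^{2\nu/(2\nu+d)}))$, which is sharp.
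Thus no algorithm has the classical GP-UCB guarantee without knowing $\delta$.
On the other hand, a closed-form rule that knows neither $\delta$ nor $T$ has regret $O(\sqrt T\log^{1+d/(2\nu)}(T/\delta))$, and this power of $\log(1/\delta)$ is optimal.
\end{abstract}

\section{Introduction}

Bayesian optimization (BO) maximizes an expensive function by selecting each query with the help of a posterior distribution, usually that of a Gaussian process (GP).
We work in the Bayesian setting, where the objective is drawn from the GP prior.
Each algorithm then induces a single distribution for the cumulative regret $R_T$.
A user who will run the optimization only once needs to know the upper tail of that distribution.

The upper confidence bound algorithm GP-UCB \citep{srinivas} controls one prescribed quantile.
Given $\delta$, it sets a confidence width and guarantees $R_T=O(\sqrt{T\gamma_T\log(T/\delta)})$ with probability $1-\delta$ for sufficiently smooth priors.
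Here $\gamma_T$ is the maximum information gain, which has order $T^{d/(2\nu+d)}$ for Mat\'ern kernels \citep{janz}.
A different $\delta$ calls for a different algorithm.

GP Thompson sampling (GP-TS) \citep{russo} has no such parameter, and \citet{takeno} recently showed that this has a cost.
On a two-armed instance, its regret is linear with polynomially small probability, which excludes bounds logarithmic in $1/\delta$.
They asked whether something similar happens on continuous domains.
They also conjectured that the obstruction is general: logarithmic dependence on $1/\delta$ should be out of reach for any BO algorithm unless it is tuned or modified to explore more.

This paper answers the question behind that conjecture: \emph{which regret tails can one algorithm have?}
For Mat\'ern priors we give a necessary and sufficient condition, with no logarithmic gap between the two directions.
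The condition expresses a trade-off.
To make a large regret very unlikely, an algorithm must search apparently suboptimal regions for narrow peaks, and it pays for this search on the much more likely sample paths that have no such peak.

The main results are the following.
\begin{enumerate}
\item Theorem~\ref{thm:lower} gives an inequality between any two regret quantiles of any algorithm, for failure probabilities at most $T^{-C_0}$, where $C_0$ is a constant.
\item Theorem~\ref{thm:upper} shows that there is no other constraint. Every function satisfying the inequalities is attained up to a constant by adding a bonus to GP-TS.
\item Theorem~\ref{thm:power} identifies all attainable bounds of the form $T^a\log^p(T/\delta)$. It rules out the GP-UCB bound for algorithms that do not know $\delta$, and it gives optimal rules that use neither $\delta$ nor $T$.
\item Theorem~\ref{thm:lenient} gives the sharp trade-off between lenient regret and the probability of linear regret. It proves a quantitative form of the conjecture of \citet{takeno} for Mat\'ern priors.
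\end{enumerate}

\subsection{Related Work}

In the Bayesian setting, regret of order $\sqrt T$ up to logarithms was obtained by \citet{scarlett18} for smooth paths in one dimension and by \citet{wang} for Brownian motion.
\citet{iwazaki} proved this rate for GP-UCB with Mat\'ern kernels satisfying $2\nu+d\le\nu^2$, and \citet{takeno} extended it to $\nu>2$ and to GP-TS.
The constants in the last two results depend on the confidence level in an unspecified way.
\citet{zheng} obtained expected regret $O(\sqrt{T\log T}\log\log T)$ for $\nu>2$, including for a rule with no tuning parameter.
These works do not determine the attainable tails.
From \citet{cai}, \citet{iwazaki} and \citet{takeno} we take the idea of grouping queries by their regret and counting each group through information gain.

Regret tails are better understood for finitely many arms in the frequentist setting.
\citet{fan} showed that asymptotically optimal policies have heavy tails; see also \citet{panda}.
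\citet{gerchinovitz} proved lower bounds for algorithms that do not know $\delta$.
The closest results to ours are those of \citet{sl22,sl23}.
They found the optimal trade-off between expected regret and tail risk for finitely many arms, using bonuses that decay like the inverse number of pulls, and they extended the upper bounds to linear bandits.
Our bonus generalizes theirs.
Our lower bound combines the change of measure used in this literature with the bump functions of \citet{scarlett17}.
What is different for a GP prior is that the effective number of arms is random and grows with the confidence level.
The exponents therefore depend on $d/\nu$, and every quantile constrains every other one.

Describing all attainable guarantees by pairwise inequalities is in the spirit of \citet{lattimore}, who compares arms, and \citet{hadiji}, who compares smoothness classes.
Our upper bound rests on an exponential tail bound for the number of near-optimal dyadic cubes of a sample path.
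For Brownian motion, \citet{grill} bounded the expectation of a similar count at each scale.

\section{Preliminaries}

This section fixes the model, defines the class of profiles that turns out to be attainable, and describes the algorithm.

\subsection{Problem Setup}

Let $\cX=[0,1]^d$ and $T\ge3$.
In round $t$, an algorithm selects $x_t\in\cX$ and observes $y_t=f(x_t)+\epsilon_t$.
The input $x_t$ may be any measurable function of the data $\cD_{t-1}=\{(x_i,y_i)\}_{i<t}$ and of a random seed $U$ that is independent of $f$ and the noise.
The algorithm may know $T$, the prior and the noise variance.
We write
\[
f^*=\max_{x\in\cX}f(x),\qquad r_t=f^*-f(x_t),\qquad R_T=\sum_{t=1}^Tr_t .
\]
We index confidence levels by $L=\log(1/\delta)$ and define the \emph{regret quantile}
\[
q(L)=\min\{z\ge0:\Pr(R_T>z)\le e^{-L}\}.
\]
All probabilities are over $f$, the noise and the seed.

\subsection{Gaussian Process Regression}

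\begin{assumption}\label{ass}
The objective $f$ is a centered GP with $k(x,x)=1$ and
$k(x,x')=\int_{\RR^d}e^{\mathrm i\omega^\top(x-x')}\hat k(\omega)\,d\omega$.
For some $\nu>0$, the function $\hat k(\omega)(1+\|\omega\|^2)^{\nu+d/2}$ is bounded above and below by positive constants.
The noise variables are independent $N(0,\sigma^2)$ with $\sigma>0$, and are independent of $f$.
\end{assumption}

This assumption is in force throughout.
It covers all Mat\'ern kernels with arbitrary lengthscales.
We use the continuous version of $f$, and we denote the posterior mean and standard deviation given $\cD_t$ by $\mu_t$ and $\sigma_t$.
The function $\sigma_t$ depends only on the inputs.
We abbreviate
\[
\theta=\frac d{2\nu},\qquad \alpha=2+2\theta .
\]
The letters $c$ and $C$ denote positive constants that depend only on $k,d,\sigma$ and may change between occurrences.

\subsection{Admissible Profiles}

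For $M,L\ge1$ and $\Delta>0$, let
\[
G_M(\Delta)=\min\{\Delta,\sqrt M\}\cdot\min\{1,M\Delta^{2\theta}\},
\qquad
\Phi(\Delta;M,L)=G_M(\Delta)\Bigl(\frac L{\Delta^2}\Bigr)^{1+\theta},
\]
and let $\Phi(\infty;M,L)=0$.
Put $L_T=C_0\log T$, where $C_0\ge1$ is the constant of Theorem~\ref{thm:lower}.

\begin{definition}
A function $B:[L_T,\infty)\to(0,\infty]$ is an \emph{admissible profile} if
\begin{equation}\label{eq:adm}
B(M)\ \ge\ \Phi\Bigl(\frac{B(L)}T;M,L\Bigr)\qquad\text{for all }L_T\le M\le L .
\end{equation}
\end{definition}

The three factors of $\Phi$ have a direct meaning.
With probability about $e^{-M}$, the path has a plateau at depth $\min\{\Delta,\sqrt M\}$ below its maximum, of volume $\min\{1,M\Delta^{2\theta}\}$.
Excluding a peak of height $\Delta$ on that plateau, with error probability $e^{-L}$, takes $(L/\Delta^2)^{1+\theta}$ queries per unit volume.

For $\lambda\ge1$, the definitions give
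\begin{equation}\label{eq:mono}
G_M(\Delta)\le G_M(\lambda\Delta)\le\lambda^{1+2\theta}G_M(\Delta),
\qquad
\Phi(\lambda\Delta;M,L)\le\Phi(\Delta;M,L)/\lambda .
\end{equation}
Hence any function that lies above an admissible profile is admissible.
They also give
\begin{equation}\label{eq:small}
\Phi(\Delta;M,L)\ge L^{1+\theta}/\Delta\qquad\text{for }\Delta\le1 .
\end{equation}

\subsection{Thompson Sampling with a Bonus}

Algorithm~\ref{alg} adds a function of the posterior standard deviation to the Thompson sample.
With $\psi_t=0$ it is GP-TS.
All our guarantees also hold, with the same proofs, when $g_t$ is replaced by $\mu_{t-1}$.

\begin{algorithm}[ht]
\caption{GP-TS with a bonus}\label{alg}
\begin{algorithmic}[1]
\Require Kernel $k$, noise variance $\sigma^2$, bonus functions $\psi_t:[0,1]\to[0,\infty]$
\For{$t=1,2,\dots$}
\State Draw $g_t$ from the posterior of $f$ given $\cD_{t-1}$
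\State Query $x_t\in\argmax_{x\in\cX}\{g_t(x)+\psi_t(\sigma_{t-1}(x))\}$ and observe $y_t$
\EndFor
\end{algorithmic}
\end{algorithm}

To a profile $B$ we associate the bonus
\begin{equation}\label{eq:psi}
\psi_B(s)=\sup_{L\ge L_T}\Bigl(\kappa\sqrt L\,s-\frac{B(L)}T\Bigr)_+ ,
\end{equation}
where $\kappa\ge1$ is the constant of Lemma~\ref{lem:conf}.
This bonus takes the largest of all confidence widths, after subtracting from each the regret per round that is tolerated at its level.
It is nondecreasing, convex and lower semicontinuous.
If $\psi_B(\max_x\sigma_{t-1}(x))=\infty$, the algorithm queries a maximizer of $\sigma_{t-1}$.
Otherwise the acquisition function is continuous, so its maximum is attained.

\section{Regret Analysis}

We first state the two halves of the characterization and then derive their consequences.

\subsection{Regret Lower Bound}

\begin{theorem}\label{thm:lower}
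There are constants $C_0,C\ge1$ such that, for every $T\ge3$ and every algorithm, the function $L\mapsto Cq(L)$ on $[C_0\log T,\infty)$ is an admissible profile.
\end{theorem}

For example, if $L_T\le M\le L$ and $q(L)\le cTM^{-\nu/d}$, the theorem reads
\[
q(M)\,q(L)\ \ge\ c\,T\,M\,L^{1+d/(2\nu)} .
\]
A small regret at moderate confidence therefore forces a large regret at high confidence.
The proof is in Appendix~\ref{app:lower}.

\paragraph{Proof sketch.}
Let $\Delta=4q(L)/T$.
With probability well above $e^{-M}$, the path has a plateau as described above and the regret is at most $q(M)$.
This limits the number of queries on the plateau.
Cut the plateau into cubes of side about $(\Delta/\sqrt L)^{1/\nu}$, and raise a rarely visited cube by a bump of height $6\Delta$.
Under the prior, the bump costs only a factor $e^{-L/4}$.
If the algorithm misses it, the regret exceeds $q(L)$.
So it must be unlikely that the noise conceals the bump, which requires order $L/\Delta^2$ queries in the cube.

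\subsection{Matching Regret Upper Bound}

\begin{theorem}\label{thm:upper}
There is a constant $C$ such that, for every $T\ge3$ and every admissible profile $B$, Algorithm~\ref{alg} with $\psi_t=\psi_B$ satisfies
\[
\Pr\bigl(R_T>C\,B(L)\bigr)\le e^{-L}\qquad\text{for all }L\ge L_T .
\]
\end{theorem}

Theorems~\ref{thm:lower} and~\ref{thm:upper} show that the attainable quantile bounds are exactly the admissible profiles, up to a constant that depends on neither $T$, $L$ nor the profile.
In particular, \emph{for every BO algorithm there is a bonus with which GP-TS matches it, up to a constant, at all $\delta\le T^{-C_0}$ simultaneously.}

An algorithm tuned to one level $L$ corresponds to a profile that is infinite elsewhere.
Solving $b=\Phi(b/T;L,L)$ gives the best tuned quantile, which we use as a benchmark:
\begin{equation}\label{eq:tuned}
b=\min\Bigl\{\sqrt T\,L^{1+d/(4\nu)},\ T^{\frac{\nu+d}{2\nu+d}}\sqrt L\Bigr\}.
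\end{equation}

Earlier analyses of Mat\'ern priors use quadratic decay of $f$ around its maximizer, which needs $\nu>2$.
We replace it by the following lemma.
For $j\in\ZZ$ let $\eta_j=2^{-j\nu}$.
A \emph{dyadic cube of level} $j\ge0$ is a set $Q=2^{-j}(z+[0,1]^d)\subset\cX$ with $z\in\ZZ^d$, and we then write $\eta_Q=\eta_j$.

\begin{lemma}\label{lem:tree}
Let $\cN_J$ be the set of dyadic cubes $Q$ of level at most $J$ with $\max_Qf\ge f^*-\eta_Q$.
For all integers $J\ge0$ and all $u\ge1$,
\[
\Pr\bigl(|\cN_J|>C(J+u)\bigr)\le e^{-u}.
\]
\end{lemma}

The lemma bounds the total over all scales, which lets us avoid a logarithmic loss.
Both proofs are in Appendix~\ref{app:upper}.

\paragraph{Proof sketch.}
Lemma~\ref{lem:tree} is proved by a counting argument of Peierls type.
If a path has $n$ near-optimal cubes, we can raise any subset of a well-separated fraction of them by bumps.
The subset can be recovered from the raised path and the approximate value of the old maximum.
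This gives exponentially many disjoint events, whose total probability is at most one, so the original event has probability $e^{-cn}$ up to lower-order factors.

For the theorem, fix a level $M$.
Admissibility and \eqref{eq:psi} imply that each round has either $r_t\le4B(M)/T$ or $\sigma_{t-1}(x_t)^\alpha\ge c\,G_M(r_t)/B(M)$.
We count rounds of the second kind through the information gain of a tree of dyadic cubes.
Lemma~\ref{lem:tree} bounds the total for small gaps, and a volume argument bounds it for large gaps.

\subsection{Optimal Bounds Regarding $\delta$ and $T$}

Call a pair $(a,p)$ of positive numbers \emph{attainable} if there are numbers $A_T=T^{o(1)}$ and, for each $T\ge3$, one algorithm such that
\begin{equation}\label{eq:power}
\Pr\bigl(R_T>A_T\,T^a\log^p(T/\delta)\bigr)\le\delta\qquad\text{for all }\delta\in(0,1).
\end{equation}

\begin{theorem}\label{thm:power}
The pair $(a,p)$ is attainable if and only if
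\[
p\ge\frac12\qquad\text{and}\qquad a\ge\max\Bigl\{\frac12,\ \frac{2\nu+d}{2\nu+d+2\nu p}\Bigr\},
\]
and then $A_T$ can be taken constant.
Moreover, let $\frac12<p\le1+\theta$ and $a=\frac{2\nu+d}{2\nu+d+2\nu p}$.
Then Algorithm~\ref{alg} with
\begin{equation}\label{eq:anytime}
\psi_t(s)=\bigl(t^{1-a}s^{2p}\bigr)^{1/(2p-1)}
\end{equation}
satisfies \eqref{eq:power} with $A_T=C$ for every $T\ge3$.
\end{theorem}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\toprule
Dependence on $\delta$ & Optimal power of $T$ & Bonus\\
\midrule
$\log^{1/2}(T/\delta)$ & $T^{(2\nu+d)/(3\nu+d)}$ & $\infty$ if $\kappa s>T^{-\nu/(3\nu+d)}$, otherwise $0$\\
$\log(T/\delta)$ & $T^{(2\nu+d)/(4\nu+d)}$ & $t^{2\nu/(4\nu+d)}\,s^2$\\
$\log^{1+d/(2\nu)}(T/\delta)$ & $T^{1/2}$ & $t^{\nu/(2\nu+2d)}\,s^{(2\nu+d)/(\nu+d)}$\\
\bottomrule
\end{tabular}
\caption{Three optimal guarantees for algorithms that do not know $\delta$.}\label{tab}
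\end{table}

Table~\ref{tab} lists three cases.
Since $\frac{\nu+d}{2\nu+d}<\frac{2\nu+d}{3\nu+d}$, the first row shows that no algorithm has regret $O(\sqrt{T\gamma_T\log(T/\delta)})$ for all $\delta$.
The second row shows that linear dependence on $\log(1/\delta)$ is possible without tuning, with a leading factor even smaller than $\sqrt{T\gamma_T}$.
The third row gives the rate $\sqrt T$ for every $\nu>0$.
Comparing it with \eqref{eq:tuned}, not knowing $\delta$ raises the power of the logarithm from $1+d/(4\nu)$ to exactly $1+d/(2\nu)$.
The proof is in Appendix~\ref{app:power}.

\paragraph{Proof sketch.}
The main constraint comes from \eqref{eq:adm} with $M=L_T$ and with $L$ the level at which the bound reaches $T$.
A calculation shows that the stated conditions imply all the other inequalities.
Up to constants, \eqref{eq:anytime} is \eqref{eq:psi} for a power law, with $t$ in place of $T$ and the supremum taken over all $L>0$.

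\subsection{Lenient Regret and the Risk of Linear Regret}

Following work on lenient regret \citep{merlis,cai}, fix a tolerance $\Delta>0$ and let $\cT=\{t\le T:r_t\ge\Delta\}$.
The mean $\EE|\cT|$ measures how much an algorithm explores clearly suboptimal inputs.

\begin{theorem}\label{thm:lenient}
There are $c_\Delta,C_\Delta>0$, depending only on $\Delta,k,d,\sigma$, such that the following hold for $T\ge3$.
\begin{enumerate}
\item[(i)] Every algorithm satisfies
$\Pr(R_T\ge T)\ge\exp\bigl(-C_\Delta(1+\EE|\cT|)^{\frac{2\nu}{2\nu+d}}\bigr)$.
\item[(ii)] If $L_T\le L\le c_\Delta T^{\frac{2\nu}{2\nu+d}}$, then Algorithm~\ref{alg} with a suitable bonus satisfies $\Pr(R_T\ge T)\le e^{-L}$ and $\EE|\cT|\le C_\Delta L^{\frac{2\nu+d}{2\nu}}$.
\end{enumerate}
\end{theorem}

The conjecture of \citet{takeno} is stated informally, and part (i) gives it a precise form.
If $\EE|\cT|=T^{o(1)}$, then $\Pr(R_T\ge T)\ge\exp(-T^{o(1)})$, so \eqref{eq:power} fails for every $a<1$ and every $p$.
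Polylogarithmic dependence on $1/\delta$ thus requires polynomially many clearly suboptimal queries, whatever the design of the algorithm.
By Theorem~3.3 of \citet{takeno}, GP-TS has polylogarithmic $\EE|\cT|$ for Mat\'ern kernels with $\nu>2$.
It therefore has no such bound on the continuous domain either.
The proof is in Appendix~\ref{app:lenient}.

\paragraph{Proof sketch.}
A plateau of fixed depth and size has constant probability.
A bump of width $w$ on it can be hidden at a cost of order $w^{-2\nu}+w^d\,\EE|\cT|$ in the exponent, and we optimize over $w$.
Part (ii) uses a profile that is finite at one level.

\section{Conclusion and Discussion}

For Mat\'ern priors, the inequalities \eqref{eq:adm} describe all attainable regret tails up to constants, and GP-TS with a bonus attains each of them.
The description gives the cost of not knowing $\delta$ and the amount of exploration that a light tail requires.
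Several questions remain.
\begin{itemize}
\item \textbf{Moderate confidence.} The characterization covers $\delta\le T^{-C_0}$. For larger $\delta$, our upper bounds use $\log(T/\delta)$ and need not be sharp. For example, the last row of Table~\ref{tab} gives $\EE R_T=O(\sqrt T\log^{1+\theta}T)$ for all $\nu>0$, but for $\nu>2$ the bound of \citet{zheng} has fewer logarithms.
\item \textbf{Unknown horizon.} Power laws with $p>1/2$ are attained without knowing $T$. We do not know which general profiles are.
\item \textbf{Analytic kernels.} The proofs use compactly supported bumps, so they do not cover the squared exponential kernel.
\item \textbf{Constants and computation.} We have not tracked the dependence on $d$, $\nu$, $\sigma$ or the lengthscale. We assume exact sampling and exact maximization of the acquisition function.
\end{itemize}

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

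In the appendices, $\|\cdot\|_Q$ is the supremum norm on $Q$, and $\|\cdot\|_k$ is the norm of the reproducing kernel Hilbert space (RKHS) of $k$ on $\cX$.
A \emph{tree} is a finite set of dyadic cubes that contains $\cX$ and the parent of each of its other members.
We often use $\eta_j^{2\theta}=2^{-jd}$.
Facts (F1)--(F4) and the supporting lemmas are in Appendix~\ref{app:support}, which does not rely on the other appendices.
The constants in all lemmas are independent of $C_0$.

\begin{lemma}[Plateau]\label{lem:plateau}
There is a constant $C_2\ge1$ with the following property.
If $\zeta>0$ and $M\ge C_2(1+\zeta^2+\log_+(1/\zeta))$, then there is a dyadic cube $A$ with $\vol(A)\ge c\min\{1,M\zeta^{2\theta}\}$ and
\[
\Pr\bigl(\zeta\le f^*-f(x)\le5\zeta\ \text{ for all }x\in A\bigr)\ge e^{-M/8}.
\]
\end{lemma}

\begin{proof}
Let $C_1$ be the constant of Lemma~\ref{lem:ball}, and let $j\ge0$ be the least integer with $C_1\eta_j\le\zeta$.
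Then $j\le C(1+\log_+(1/\zeta))$ and $2^{-jd}\ge c\min\{1,\zeta^{2\theta}\}$.
Let $\lambda\in(0,1)$ be a constant chosen below, and require $C_2\ge1/\lambda$.
Let $i\ge0$ be the least integer with $2^{(j-i)d}\le\lambda M$.
Then $i\le j$ and $2^{-id}\ge c\lambda\min\{1,M\zeta^{2\theta}\}$.

Write $Q_l=[0,2^{-l}]^d$.
Let $\cS$ be the tree consisting of $Q_0,\dots,Q_i$ and all dyadic subcubes of $Q_i$ of level at most $j$.
It has at most $i+2\lambda M$ members.
Let $F$ be the symmetric set of continuous functions $u$ with $\|u\|_Q\le C_1\eta_Q$ for all $Q\in\cS$.
Each $u\in F$ satisfies $|u|\le\zeta$ on $Q_i$.

Fix a smooth $\chi:\RR^d\to[0,1]$ that equals $1$ on $\{1\le\|x\|_\infty\le2\}$ and vanishes outside $\{\frac12<\|x\|_\infty<3\}$.
Define
\[
h(x)=3\zeta\,\chi(2^{i+2}x)-C_1\sum_{l=1}^i\eta_{l-1}\,\chi(2^lx).
\]
If $j\ge1$ then $\zeta<C_1\eta_{j-1}\le C\eta_i$, and if $j=0$ then $\eta_i=1$.
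So Lemma~\ref{lem:bump} gives
$\|h\|_k^2\le C(\zeta^2/\eta_i^2+i)\le C(1+\zeta^2+j)$.

Suppose that $f-h\in F$. Then the following hold.
\begin{itemize}
\item On $Q_{l-1}\setminus Q_l$ with $1\le l\le i$, we have $h\le-C_1\eta_{l-1}$, so $f\le0$.
\item On $Q_i$ we have $h\le3\zeta$, so $f\le4\zeta$.
\item Where $\|x\|_\infty=2^{-i-1}$ we have $h=3\zeta$, so $f\ge2\zeta$.
\item On $A:=Q_{i+3}$ we have $h=0$, so $|f|\le\zeta$.
\end{itemize}
Hence $2\zeta\le f^*\le4\zeta$, and $\zeta\le f^*-f\le5\zeta$ on $A$.
By (F2) and Lemma~\ref{lem:ball},
\[
\Pr(f-h\in F)\ge\exp\bigl(-C(\lambda M+1+\zeta^2+j)\bigr),
\]
with $C$ independent of $\lambda$.
This is at least $e^{-M/8}$ if we first take $\lambda$ small and then $C_2$ large.
\end{proof}

\begin{lemma}[Hidden peak]\label{lem:peak}
There is a constant $C_3$ with the following property.
Fix an algorithm, a dyadic cube $A$, numbers $\Delta>0$ and $N\ge0$, and an integer $j$ with $K:=2^{jd}\vol(A)\ge4$.
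Let $E$ be an event on which $f^*-f\le5\Delta$ throughout $A$ and at most $N$ of the $T$ queries lie in $A$.
Then
\[
\Pr(R_T\ge T\Delta/2)\ \ge\ \tfrac14\Pr(E)^2\exp\Bigl(-C_3\Delta^2\bigl(\eta_j^{-2}+N/K\bigr)\Bigr).
\]
\end{lemma}

\begin{proof}
The cube $A$ consists of $K$ cubes of level $j$.
Let $n=2\min\{N,T\}/K\le T/2$.
On $E$, at least half of these cubes have at most $n$ queries in their interiors.
By averaging, there is a fixed cube $Q=2^{-j}(z+[0,1]^d)$ for which the event
\[
F=\{f^*-f\le5\Delta\text{ on }Q,\text{ and at most $n$ queries lie in the interior of }Q\}
\]
has probability at least $\Pr(E)/2$.
The queries are functions of the seed and of $y=(y_1,\dots,y_T)$, so we regard $F$ as a set of triples $(f,U,y)$.

Fix a smooth $\chi\ge0$ with maximum $1$ and compact support in $(0,1)^d$, and let $h(x)=6\Delta\chi(2^jx-z)$.
Lemma~\ref{lem:bump} gives $\|h\|_k^2\le C\Delta^2\eta_j^{-2}$.
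Suppose that $(f-h,U,y)\in F$, and let $v=\max(f-h)$.
Then $f^*\ge v+\Delta$, while $f\le v$ outside the interior of $Q$.
Therefore $R_T\ge(T-n)\Delta\ge T\Delta/2$.

In the triple $(f-h,U,y)$, the first coordinate has the prior shifted by $-h$, and $y_t$ equals its value at $x_t$ plus $h(x_t)$ plus noise.
By (F2) and the product formula for the likelihood, the law of this triple has density
\[
\Lambda_h=\exp\Bigl(-W(h)-\frac{\|h\|_k^2}2+\sum_{t=1}^T\frac{2h(x_t)\epsilon_t-h(x_t)^2}{2\sigma^2}\Bigr)
\]
with respect to the law of $(f,U,y)$, where $\epsilon_t=y_t-f(x_t)$.
The same holds for $-h$, so $\EE\Lambda_{-h}=1$.
On $F$,
\[
\Lambda_h\Lambda_{-h}=\exp\Bigl(-\|h\|_k^2-\sigma^{-2}\sum_th(x_t)^2\Bigr)\ge\exp\bigl(-\|h\|_k^2-36n\Delta^2/\sigma^2\bigr).
\]
The Cauchy--Schwarz inequality now gives
\[
\Pr(R_T\ge T\Delta/2)\ge\EE[\one_F\Lambda_h]\,\EE[\Lambda_{-h}]
\ge\Bigl(\EE\bigl[\one_F\sqrt{\Lambda_h\Lambda_{-h}}\bigr]\Bigr)^2
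\ge\Pr(F)^2e^{-\|h\|_k^2-36n\Delta^2/\sigma^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $L_T\le M\le L$, and note that $M\ge C_0$.
The constants $c,C$ below do not depend on $C_0$, which we take sufficiently large.
Let $\Delta=\max\{4q(L),1\}/T$.
Then $T\Delta/2>q(L)$, so $\Pr(R_T\ge T\Delta/2)\le e^{-L}$.
We claim that
\begin{equation}\label{eq:claim}
q(M)\ge c\,\Phi(\Delta;M,L).
\end{equation}

Let $\zeta=\min\{\Delta,\sqrt{M/(2C_2)}\}$.
For $C_0\ge4C_2$, either $\zeta=\Delta\ge1/T$ or $\zeta\ge1$, and Lemma~\ref{lem:plateau} applies.
In both cases its cube satisfies $\vol(A)\ge c\min\{1,M\Delta^{2\theta}\}$, and hence $\zeta\vol(A)\ge c\,G_M(\Delta)$.
Let $E$ be the intersection of the event in that lemma with $\{R_T\le q(M)\}$.
Then $\Pr(E)\ge e^{-M/8}-e^{-M}\ge2e^{-M/4}$.
On $E$, at most $N=q(M)/\zeta$ queries lie in $A$.

Let $j\in\ZZ$ be the largest integer with $C_3\Delta^2\eta_j^{-2}\le L/4$.
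Then $2^{jd}\ge c(L/\Delta^2)^\theta$, so
\[
K:=2^{jd}\vol(A)\ge c\min\{(L/\Delta^2)^\theta,\ ML^\theta\}.
\]

\emph{Case $K\ge4$.}
Lemma~\ref{lem:peak} gives $L\le M/2+L/4+C_3\Delta^2N/K$.
Thus $N\ge KL/(4C_3\Delta^2)$, and
\[
q(M)=\zeta N\ge c\,\zeta\vol(A)(L/\Delta^2)^{1+\theta}\ge c\,\Phi(\Delta;M,L).
\]

\emph{Case $K<4$.}
Since $ML^\theta\ge C_0$ is large, we have $L/\Delta^2\le C$, and so $\Phi(\Delta;M,L)\le C\sqrt M$.
Let $x'$ be a vertex of $\cX$ farthest from $x_1$, so that $\|x'-x_1\|\ge1/2$.
The first query is independent of $f$.
Given $x_1$, the difference $f(x')-f(x_1)$ is therefore a centered Gaussian variable.
Its variance is at least a constant $c>0$, by compactness and $\hat k>0$.
As $R_T\ge f(x')-f(x_1)$, we get $\Pr(R_T>\sqrt{cM})\ge\Pr(N(0,1)>\sqrt M)>e^{-M}$.
So $q(M)\ge\sqrt{cM}$, and \eqref{eq:claim} holds again.

If $4q(L)\le1$, then \eqref{eq:claim} and \eqref{eq:small} give $\frac14\ge q(M)\ge cTL^{1+\theta}$, which is false for large $C_0$.
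Hence $\Delta=4q(L)/T>0$.
By \eqref{eq:claim} and \eqref{eq:mono}, the profile $Cq$ is admissible for $C=\max\{4,1/c\}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
Fix a smooth $\chi:\RR^d\to[0,1]$ that equals $1$ on $[0,1]^d$ and has compact support in $(-\frac12,\frac32)^d$.
For $Q=2^{-j}(z+[0,1]^d)$, let $h_Q(x)=4\eta_j\chi(2^jx-z)$ and $Z_Q=W(h_Q)$, with $W$ as in (F2).
For a finite set $S$ of cubes, let $h_S=\sum_{Q\in S}h_Q$.
By Lemma~\ref{lem:bump}, there is a constant $K$ such that, for all choices of signs,
\begin{equation}\label{eq:signs}
\operatorname{Var}\Bigl(\sum_{Q\in S}\pm Z_Q\Bigr)=\Bigl\|\sum_{Q\in S}\pm h_Q\Bigr\|_k^2\le K|S| .
\end{equation}
Choose an integer $n_0$ with $\eta_{n_0}\le1/5$, so that $\sum_{i\ge1}\eta_{j+in_0}\le\eta_j/4$.
Divide the cubes of level at most $J$ into at most $2^dn_0$ classes according to $(j\bmod n_0,\ z\bmod2)$.
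Within a class, bumps of the same level have disjoint supports.

\emph{Step 1: disjoint translates.}
Fix a class $\cC$ and an interval $I=[v,v+\eta_J)$.
For $S\subset\cC$, let $F_S$ be the set of continuous functions $f$ with $\max f\in I$ and $S\subset\cN_J(f)$.
We claim that the sets $F_S+h_S$ are pairwise disjoint.

Suppose that $f+h_S=f'+h_{S'}$ with $f\in F_S$, $f'\in F_{S'}$ and $S\ne S'$.
Take a cube $Q$ of least level $j$ in the symmetric difference, say $Q\in S\setminus S'$.
The bumps of $S'\setminus S$ of level $j$ vanish on $Q$, and those of higher levels add up to at most $\eta_j$.
Hence $f'\ge f+3\eta_j$ on $Q$.
Since $Q\in\cN_J(f)$, we obtain $\max f'\ge\max f+2\eta_j\ge v+2\eta_J$.
This contradicts $\max f'\in I$.

\emph{Step 2: summation over subsets.}
By Step 1, (F2) and \eqref{eq:signs},
\[
1\ge\sum_{S\subset\cC}\Pr(f-h_S\in F_S)
\ge\EE\Bigl[\one\{f^*\in I\}\prod_{Q\in\cN_J\cap\cC}\bigl(1+e^{-Z_Q-K/2}\bigr)\Bigr].
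\]
By Lemma~\ref{lem:approx}, $|f^*|\le C\sqrt u$ except with probability $e^{-u}/3$.
Cover this range by at most $C\sqrt u/\eta_J$ intervals $I$, sum over the intervals and the classes, and apply Markov's inequality.
With probability at least $1-2e^{-u}/3$, the product is at most $C\sqrt u\,e^u/\eta_J$ for every class.
Taking logarithms and adding over the classes gives
\begin{equation}\label{eq:logsum}
\sum_{Q\in\cN_J}\log\bigl(1+e^{-Z_Q-K/2}\bigr)\le C(J+u).
\end{equation}

\emph{Step 3: most terms are bounded below.}
A tree is determined by listing, in breadth-first order, which children of each member are present.
So there are at most $2^{2^dn}$ trees with $n$ members.
By \eqref{eq:signs} and a union bound over trees and signs, the probability that some tree $\cS$ with $|\cS|\ge u$ has $\sum_{Q\in\cS}|Z_Q|>K'|\cS|$ is at most
\[
\sum_{n\ge u}2^{(2^d+1)n}e^{-K'^2n/(2K)}\le e^{-u}/3
\]
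for a large constant $K'$.
The set $\cN_J$ is a tree.
Outside this exceptional event, either $|\cN_J|<u$, or at least half of its members have $Z_Q\le2K'$.
In the latter case the left side of \eqref{eq:logsum} is at least $c|\cN_J|$, which proves the lemma.
\end{proof}

\begin{lemma}[Regret of uncertain queries]\label{lem:sum}
For every $M\ge1$ there is an event, determined by $f$ and of probability at least $1-e^{-M}/2$, on which the following holds.
For all $\Delta_0\ge e^{-M}$, all $b\ge\Phi(\Delta_0;M,M)$ and every finite sequence of inputs,
\[
\sum_tr_t\,\one\bigl\{r_t\ge\Delta_0,\ \ \sigma_{t-1}(x_t)^\alpha\ge G_M(r_t)/b\bigr\}\le Cb .
\]
\end{lemma}

\begin{proof}
Let $J=\lceil M/(\nu\log2)\rceil$, so that $\eta_J\le e^{-M}$.
Apply Lemma~\ref{lem:tree} with $u=M+2$, and apply Lemma~\ref{lem:approx} with a union bound over the $2^{ld}$ cubes of each level $l$.
With probability at least $1-e^{-M}/2$, and for a constant $C_4$,
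\begin{equation}\label{eq:regular}
|\cN_J|\le CM,\qquad\|f\|_\cX\le C\sqrt M,\qquad
\|f-\Pi_Qf\|_Q\le C_4\sqrt{M+l}\;\eta_l
\end{equation}
for all $l\ge0$ and all cubes $Q$ of level $l$.
Here $\Pi_Q$ is the polynomial interpolation operator of Appendix~\ref{app:support}.
We work on this event.

\emph{Step 1: shells.}
For $j\in\ZZ$ let $A_j=\{x:\eta_{j+1}<f^*-f(x)\le\eta_j\}$.
Let $\cJ$ be the set of $j$ with $A_j\ne\emptyset$ and $\eta_j\ge\Delta_0$.
Only these shells contribute to the sum, and each $j\in\cJ$ has $j\le J$ and $\eta_j\le C\sqrt M$.
For $j\in\cJ$ define
\[
v_j=\min\{1,M2^{-jd}\},\qquad s_j=\bigl(G_M(\eta_{j+1})/b\bigr)^{1/\alpha},\qquad\rho_j=\sqrt M\,s_j/\eta_j .
\]
By \eqref{eq:mono},
\[
s_j^\alpha\ge c\,\eta_jv_j/b,\qquad\rho_j^\alpha\le\Phi(\eta_j;M,M)/b\le\Delta_0/\eta_j\le1 .
\]
In particular $s_j\le\eta_j/\sqrt M\le C$.
Summing a geometric series also gives
\begin{equation}\label{eq:rho}
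\sum_{j\in\cJ}\bigl(\rho_j^{2\theta}+\rho_j^{1/(2\nu)}\bigr)\le C .
\end{equation}

Let $c_1\le1$ be the constant of Lemma~\ref{lem:count}, and let $i_j\ge0$ be the least integer with $\eta_{i_j}\le c_1s_j$.
Then $i_j\ge j$, and $s_j\le C\eta_{i_j}$ because $s_j\le C$.
Let $\cS_j$ be the tree of cubes of level at most $i_j$ that meet $A_j$.
Every counted round with $x_t\in A_j$ has $\sigma_{t-1}(x_t)\ge s_j$.
By Lemma~\ref{lem:count}, these rounds contribute at most
\[
C\eta_j|\cS_j|s_j^{-2}=C\eta_js_j^{-\alpha}\,s_j^{2\theta}|\cS_j|\le Cb\,w_j,
\qquad\text{where }w_j:=2^{-i_jd}|\cS_j|/v_j .
\]
It remains to prove that $\sum_{j\in\cJ}w_j\le C$.

\emph{Step 2: shells with $v_j<1$.}
Here $0<j\le J$ and $v_j=M2^{-jd}$.
Every cube of $\cS_j$ of level at most $j$ belongs to $\cN_J$.
If $N_j$ is the number of cubes of level $j$ in $\cN_J$, it follows that $|\cS_j|\le CM+2N_j2^{(i_j-j)d}$.
Therefore
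\[
w_j\le C(\eta_{i_j}/\eta_j)^{2\theta}+2N_j/M\le C\rho_j^{2\theta}+2N_j/M .
\]
The sum over these $j$ is at most $C$, by \eqref{eq:rho} and $\sum_jN_j\le|\cN_J|\le CM$.

\emph{Step 3: shells with $v_j=1$.}
Here $\eta_j\ge M^{-1/(2\theta)}$.
Let $l\ge0$ be the least integer with $C_4\sqrt{M+l}\,\eta_l\le\eta_{j+1}/4$.
The lower bound on $\eta_j$ gives $l\le CM$.
Hence $\eta_l\ge c\,\eta_j/\sqrt M$: this follows from minimality if $l>0$, and from $\eta_j\le C\sqrt M$ if $l=0$.

Fix a cube $Q$ of level $l$.
By \eqref{eq:regular}, the polynomial $P=f^*-\Pi_Qf$ is within $\eta_{j+1}/4$ of $f^*-f$ on $Q$.
Let $Q'\subset Q$ be a cube of level $i\ge l$ that meets $A_j$.
Then $P$ takes a value in $(\eta_{j+1}/2,2\eta_j)$ somewhere on $Q'$.
If $P$ stays in this interval on $Q'$, then
\[
Q'\subset A_j^+:=\{x:\eta_{j+1}/4\le f^*-f(x)\le3\eta_j\}.
\]
Otherwise $P$ is nonconstant, and $Q'$ meets $\{P=\eta_{j+1}/2\}$ or $\{P=2\eta_j\}$.
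By (F4), at most $C2^{(i-l)(d-1)}$ subcubes of $Q$ of level $i$ do so.
Adding over the $2^{ld}$ cubes $Q$ and using $2^{l-i}\le2^{(l-i)/2}$, the number of cubes of level $i$ that meet $A_j$ is at most
\[
2^{id}\bigl(\vol(A_j^+)+C2^{(l-i)/2}\bigr).
\]
This bound is trivially true for $i<l$ as well.
We sum it over $i\le i_j$, using $d>1/2$, and obtain
\[
w_j\le2\vol(A_j^+)+C(\eta_{i_j}/\eta_l)^{1/(2\nu)}\le2\vol(A_j^+)+C\rho_j^{1/(2\nu)} .
\]
Each point of $\cX$ lies in at most $C$ of the sets $A_j^+$.
Together with \eqref{eq:rho}, this bounds the sum over these $j$ by $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $M\ge L_T$ with $B(M)<\infty$.
The events of Lemmas~\ref{lem:sum} and~\ref{lem:conf} hold together with probability at least $1-e^{-M}$, and we work on their intersection.
Let $\Delta_0=B(M)/T$ and $\bar\sigma_t=\sigma_{t-1}(x_t)$.
If $\Delta_0\le1$, then \eqref{eq:adm} and \eqref{eq:small} give $T\Delta_0\ge1/\Delta_0$.
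So in all cases $\Delta_0\ge T^{-1/2}\ge e^{-M}$.

By Lemma~\ref{lem:conf} and \eqref{eq:psi}, $|f(x)-g_t(x)|\le\psi_B(\sigma_{t-1}(x))+\Delta_0$ for all $x$ and $t\le T$.
The choice of $x_t$ therefore gives $f^*\le g_t(x_t)+\psi_B(\bar\sigma_t)+\Delta_0$, and so
\begin{equation}\label{eq:inst}
r_t\le2\psi_B(\bar\sigma_t)+2\Delta_0 .
\end{equation}

Consider a round with $r_t>4\Delta_0$.
Then $\psi_B(\bar\sigma_t)>r_t/4$, so some $L\ge L_T$ satisfies
\[
\kappa\sqrt L\,\bar\sigma_t>r_t/4+B(L)/T\ge\Delta'/4,\qquad\text{where }\Delta':=\max\{r_t,B(L)/T\}.
\]
Since $G_M$ is nondecreasing, this implies
\[
G_M(r_t)(4\kappa\bar\sigma_t)^{-\alpha}\le\Phi(\Delta';M,L).
\]
If $L\ge M$, the right side is at most $\Phi(B(L)/T;M,L)\le B(M)$.
If $L<M$, it is at most $\Phi(\Delta_0;M,M)\le B(M)$.
In both cases $\bar\sigma_t^\alpha\ge G_M(r_t)/b$, where $b=(4\kappa)^\alpha B(M)\ge\Phi(\Delta_0;M,M)$.
By Lemma~\ref{lem:sum}, these rounds contribute at most $Cb$.
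The other rounds contribute at most $4T\Delta_0=4B(M)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:power}}\label{app:power}

Note that $\frac{2\nu+d}{2\nu+d+2\nu p}=\frac{1+\theta}{1+\theta+p}$.

\paragraph{Necessity.}
Suppose that \eqref{eq:power} holds; we may assume $A_T\ge1$.
Then $q(L)\le A_TT^a(2L)^p$ for $L\ge L_T$.
By Theorem~\ref{thm:lower}, $B(L)=A'_TT^aL^p$ is admissible for some $A'_T=T^{o(1)}$.

Suppose that $p<1/2$.
Fix $T$, take $M=L\to\infty$, and put $\Delta=B(L)/T$.
Eventually $1\le\Delta\le\sqrt L$, so \eqref{eq:adm} reads $T\ge(L/\Delta^2)^{1+\theta}$.
This is impossible because $L/\Delta^2\to\infty$.
Hence $p\ge1/2$.

The conditions on $a$ are trivial if $a\ge1$, so let $a<1$ and $T\to\infty$.
With $M=L=L_T$, \eqref{eq:adm} and \eqref{eq:small} give $B(L_T)^2\ge T$, so $a\ge1/2$.
Next take $M=L_T$, and take $L$ with $B(L)=T$.
Then $L=T^{(1-a)/p+o(1)}\ge L_T$, and \eqref{eq:adm} reads $T^{a+o(1)}\ge L^{1+\theta}$.
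Thus $a\ge(1+\theta)(1-a)/p$, that is, $a\ge\frac{1+\theta}{1+\theta+p}$.

\paragraph{Sufficiency.}
Increasing $a$ or $p$ weakens \eqref{eq:power}.
So it suffices to treat $\frac12\le p\le1+\theta$ and $a=\frac{1+\theta}{1+\theta+p}$.
We claim that
\begin{equation}\label{eq:pl}
\Phi(n^{a-1}L^p;M,L)\le n^aM^p\qquad\text{for all }n,M,L\ge1 .
\end{equation}
With $\Delta=n^{a-1}L^p$ we have $L^{1+\theta}=n^a\Delta^{(1+\theta)/p}$.
So the left side equals $n^aG_M(\Delta)\Delta^{(1+\theta)(1/p-2)}$.
If $\Delta\ge1$, this is at most $n^a\sqrt M\le n^aM^p$.
If $\Delta<1$, use $G_M(\Delta)\le\Delta(M\Delta^{2\theta})^{\min\{p,1\}}$ to bound it by $n^aM^p\Delta^\xi$, where
\[
\xi=\begin{cases}(1+\theta)/p-1&\text{if }p\ge1,\\ (1/p-1)+\theta(2p+1/p-2)&\text{if }p<1.\end{cases}
\]
In both cases $\xi\ge0$, which proves \eqref{eq:pl}.
Thus $B(L)=T^aL^p$ is admissible.
Theorem~\ref{thm:upper} at $L=C_0\log(T/\delta)$ gives \eqref{eq:power} with constant $A_T$.

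\paragraph{The horizon-free rule.}
Let $p>1/2$ and $M=\log(T/\delta)$.
We work on the events of Lemmas~\ref{lem:sum} and~\ref{lem:conf}, which hold together with probability at least $1-\delta$.
The bonus \eqref{eq:anytime} satisfies $us\le\psi_t(s)+t^{a-1}u^{2p}$ for all $u,s>0$, because $us>\psi_t(s)$ implies $s<t^{a-1}u^{2p-1}$.
Taking $u=\kappa\sqrt M$ and arguing as for \eqref{eq:inst} gives
\[
r_t\le2\psi_t(\bar\sigma_t)+2\kappa^{2p}t^{a-1}M^p .
\]
Rounds with $r_t\le4\kappa^{2p}t^{a-1}M^p$ contribute at most $CT^aM^p$ in total.
In any other round, let $\Delta=r_t/4$ and define $L\ge M$ by $\Delta=t^{a-1}L^p$.
We have $\psi_t(\bar\sigma_t)\ge\Delta$, which is equivalent to $\bar\sigma_t^2\ge\Delta^2/L$.
By \eqref{eq:mono} and \eqref{eq:pl},
\[
G_M(r_t)\bar\sigma_t^{-\alpha}\le4^{1+2\theta}\Phi(\Delta;M,L)\le4^{1+2\theta}T^aM^p=:b .
\]
Such a round also has $r_t\ge\Delta_0:=T^{a-1}M^p\ge e^{-M}$, and $\Phi(\Delta_0;M,M)\le b$ by \eqref{eq:pl}.
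Lemma~\ref{lem:sum} bounds the contribution of these rounds by $Cb$. \qed

\section{Proof of Theorem~\ref{thm:lenient}}\label{app:lenient}

In this appendix, constants may also depend on $\Delta$.

\paragraph{Part (i).}
Apply Lemma~\ref{lem:plateau} with $\zeta=\Delta$ and a constant $M$.
This gives a fixed cube $A$ and an event of probability at least a constant $p_0>0$ on which $\Delta\le f^*-f\le5\Delta$ on $A$.
Let $N=2(1+\EE|\cT|)/p_0$, and let $E$ be the intersection of that event with $\{|\cT|\le N\}$.
By Markov's inequality $\Pr(E)\ge p_0/2$, and on $E$ at most $N$ queries lie in $A$.

Let $j$ be the least integer with $2^{jd}\vol(A)\ge4$ and $2^{j(2\nu+d)}\ge N$.
Then $\eta_j^{-2}+N2^{-jd}\le CN^{2\nu/(2\nu+d)}$.
Lemma~\ref{lem:peak}, with $\max\{\Delta,2\}$ in place of $\Delta$, gives
\[
\Pr(R_T\ge T)\ge(p_0^2/16)\exp\bigl(-CN^{2\nu/(2\nu+d)}\bigr),
\]
which proves (i).

\paragraph{Part (ii).}
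Let $B(L)=b:=T^{1-1/\alpha}\sqrt L$, and let $B=\infty$ elsewhere.
This profile is admissible because $\Phi(b/T;L,L)\le(b/T)(LT^2/b^2)^{1+\theta}=b$.
Since $2/\alpha=2\nu/(2\nu+d)$, we have $b/T\le\sqrt{c_\Delta}$.
For small $c_\Delta$, Theorem~\ref{thm:upper} gives $\Pr(R_T\ge T)\le e^{-L}$, and also $b/T\le\Delta/4$.

On the event of Lemma~\ref{lem:conf} at level $L$, \eqref{eq:inst} shows that each $t\in\cT$ has $\bar\sigma_t\ge s:=\Delta/(4\kappa\sqrt L)$.
There are no such rounds if $s>1$.
Otherwise, Lemma~\ref{lem:count} with $A=\cX$ and the least permitted $j$ bounds their number by $Cs^{-\alpha}\le CL^{1+\theta}$.
The complementary event adds at most $Te^{-L}\le1$ to $\EE|\cT|$. \qed

\section{Supporting Lemmas}\label{app:support}

Let $\tau=\min\{\nu,1\}/2$. We use the following published results.
\begin{enumerate}
\item[(F1)] \emph{Dudley's bound and the Borell--TIS inequality} \citep{adler}.
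Let $Z$ be a continuous centered GP on $\cX$ with variances at most $1$ and $\EE(Z(x)-Z(x'))^2\le D^2\|x-x'\|^{2\tau}$, where $D\ge2$.
Then $\Pr(\|Z\|_\cX>C(\sqrt{\log D}+u))\le e^{-u^2}$ for $u\ge0$.
\item[(F2)] \emph{The Cameron--Martin theorem} \citep{bogachev}.
To each $h$ in the RKHS corresponds a centered Gaussian variable $W(h)$ that is a function of $f$, is linear in $h$, and has variance $\|h\|_k^2$.
For Borel sets $F\subset C(\cX)$,
$\Pr(f-h\in F)=\EE[\one_F(f)\,e^{-W(h)-\|h\|_k^2/2}]$.
If $F=-F$, this is at least $e^{-\|h\|_k^2/2}\Pr(f\in F)$.
\item[(F3)] \emph{The Gaussian correlation inequality} \citep{royen}.
For closed, convex, symmetric sets $F_1,\dots,F_n\subset C(\cX)$, we have $\Pr(f\in\bigcap_iF_i)\ge\prod_i\Pr(f\in F_i)$.
\item[(F4)] \emph{Tubes around algebraic sets} \citep{wongkew}.
Let $P$ be a nonzero polynomial on $\RR^d$.
For $0<\rho\le\sqrt d$, the $\rho$-neighborhood of $\{P=0\}\cap\cX$ has volume at most $C\rho$, where $C$ depends only on $d$ and the degree.
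Hence $\{P=0\}$ meets at most $C2^{i(d-1)}$ dyadic cubes of level $i$.
\end{enumerate}

\begin{lemma}[Norms of bumps]\label{lem:bump}
Let $\chi$ be smooth and compactly supported on $\RR^d$.
For every finitely supported array $(a_{jz})_{j\ge0,\,z\in\ZZ^d}$,
\[
\Bigl\|\sum_{j,z}a_{jz}\,\eta_j\,\chi(2^j\cdot-z)\Bigr\|_k^2\le C_\chi\sum_{j,z}a_{jz}^2 .
\]
\end{lemma}

\begin{proof}
Let $\beta=\nu+d/2$.
By Assumption~\ref{ass} and the Fourier description of the RKHS \citep[Theorem~10.12]{wendland}, the RKHS norm of a restriction to $\cX$ is at most $C$ times the Sobolev norm in $H^\beta(\RR^d)$.
Let $u_j$ be the sum of the terms of level $j$, and let $a_j=(\sum_za_{jz}^2)^{1/2}$.
These terms have boundedly overlapping supports, so $\|u_j\|_{H^r}\le C_{\chi,r}2^{j(r-\beta)}a_j$ for integers $r\ge0$.
H\"older's inequality extends this to real $r\ge0$.
For $j\le l$, it follows that
\[
|\langle u_j,u_l\rangle_{H^\beta}|\le\|u_j\|_{H^{2\beta}}\|u_l\|_{L^2}\le C_\chi2^{-(l-j)\beta}a_ja_l .
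\]
Sum over $j$ and $l$, using $2a_ja_l\le a_j^2+a_l^2$.
\end{proof}

Let $m=\lfloor\nu\rfloor+2$.
The \emph{nodes} of a dyadic cube $Q$ are the $m^d$ points of the equispaced grid that includes its vertices.
Let $\Pi_Q$ be interpolation at these nodes by a polynomial of degree less than $m$ in each variable.
Define $e_Q=\|f-\Pi_Qf\|_Q/\eta_Q$.

\begin{lemma}[Local approximation]\label{lem:approx}
We have $\EE(f(x)-f(x'))^2\le C\|x-x'\|^{2\tau}$.
For $u\ge0$, each of the variables $\|f\|_\cX$ and $e_Q$ exceeds $C(1+u)$ with probability at most $e^{-u^2}$.
\end{lemma}

\begin{proof}
The first claim follows from $|e^{\mathrm i\omega^\top x}-e^{\mathrm i\omega^\top x'}|\le2(\|\omega\|\|x-x'\|)^\tau$ and $\tau<\nu$.
Then (F1) gives the bound on $\|f\|_\cX$.

By stationarity, we may assume $Q=[0,w]^d$.
Put $Z(x)=w^{-\nu}(f-\Pi_Qf)(wx)$ for $x\in\cX$, so that $e_Q=\|Z\|_\cX$ and $Z(0)=0$.
Let $\varphi_\omega$ be the difference between $x\mapsto e^{\mathrm i\omega^\top x}$ and its interpolant on $\cX$.
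Since $w^{-2\nu-d}\hat k(\omega/w)\le C\|\omega\|^{-2\nu-d}$,
\[
\EE(Z(x)-Z(x'))^2\le C\int|\varphi_\omega(x)-\varphi_\omega(x')|^2\,\|\omega\|^{-2\nu-d}\,d\omega .
\]
Interpolation reproduces the Taylor polynomial of degree $m-1$.
So $|\varphi_\omega(x)-\varphi_\omega(x')|\le C\|\omega\|^m\|x-x'\|$ for $\|\omega\|\le1$.
For $\|\omega\|>1$, this difference is at most $C(\|\omega\|\|x-x'\|)^\tau$.
Because $\tau<\nu<m$, the integral is at most $C\|x-x'\|^{2\tau}$.
Now apply (F1) to a constant multiple of $Z$.
\end{proof}

\begin{lemma}[Confidence bounds]\label{lem:conf}
There is a constant $\kappa\ge1$ such that, for any bonus functions and any $M\ge\log T$, Algorithm~\ref{alg} satisfies the following with probability at least $1-e^{-M}/2$:
\[
|f(x)-g_t(x)|\le\kappa\sqrt M\,\sigma_{t-1}(x)\qquad\text{for all }x\in\cX\text{ and }t\le T .
\]
\end{lemma}

\begin{proof}
In a feature space of $k$, the posterior covariance operator is $(I+\sigma^{-2}\sum_{i<t}\phi_i\otimes\phi_i)^{-1}$, where the features $\phi_i$ are unit vectors.
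Hence $\sigma_{t-1}^2(x)\ge(1+T/\sigma^2)^{-1}$.
Given $\cD_{t-1}$, the process $Z=(f-\mu_{t-1})/\sigma_{t-1}$ is centered Gaussian with unit variance.
Conditioning does not increase the variances of increments, and nonzero vectors satisfy $\bigl\|u/\|u\|-v/\|v\|\bigr\|\le2\|u-v\|/\|u\|$.
So the increments of $Z$ have variance at most $CT\|x-x'\|^{2\tau}$.
By (F1), for large $\kappa$,
\[
\Pr\bigl(\|Z\|_\cX>\kappa\sqrt M/2\bigr)\le e^{-2M}/4\le e^{-M}/(4T).
\]
The same bound holds with $g_t$ in place of $f$.
A union bound over these $2T$ events completes the proof.
\end{proof}

The last two lemmas use a code for $f$ on a tree, in the manner of \citet{kt}.
Let $\hat f_Q$ be the polynomial that interpolates the rounded values $\eta_Q\lfloor f(z)/\eta_Q\rfloor$ at the nodes $z$ of $Q$.
Then
\begin{equation}\label{eq:code1}
\|f-\hat f_Q\|_Q\le(e_Q+C)\eta_Q .
\end{equation}
If $Q'$ is the parent of $Q$, let $V_Q\in\ZZ^{m^d}$ have the entries $\lfloor f(z)/\eta_Q\rfloor-\lfloor\hat f_{Q'}(z)/\eta_Q\rfloor$, indexed by the nodes of $Q$.
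For $Q=\cX$, use the conventions $\hat f_{Q'}=0$ and $e_{Q'}=\|f\|_\cX$.
By \eqref{eq:code1},
\begin{equation}\label{eq:code2}
\|V_Q\|_\infty\le C(1+e_{Q'}).
\end{equation}
For a tree $\cS$, the array $V_\cS=(V_Q)_{Q\in\cS}$ determines $(\hat f_Q)_{Q\in\cS}$, by induction from the root.

\begin{lemma}[Counting uncertain queries]\label{lem:count}
There is a constant $c_1\in(0,1]$ with the following property.
Let $s>0$, let $j\ge0$ satisfy $\eta_j\le c_1s$, and let $A\subset\cX$ be nonempty.
Let $\cS$ be the tree of cubes of level at most $j$ that meet $A$.
Then every finite sequence of inputs satisfies
\[
\bigl|\{t:x_t\in A,\ \sigma_{t-1}(x_t)\ge s\}\bigr|\le C|\cS|/s^2 .
\]
\end{lemma}

\begin{proof}
The statement is deterministic, and we may assume $s\le1$.
Let $z_1,\dots,z_n$ be the counted inputs in order.
Consider a separate experiment with this fixed design, a fresh draw $f$, and observations $Y_i=f(z_i)+\epsilon_i$.
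Discarding observations cannot decrease the posterior variance.
The formula for Gaussian information gain \citep[Lemma~5.3]{srinivas} therefore gives
\[
I(f;Y)=\frac12\sum_{i=1}^n\log\bigl(1+\sigma^{-2}\operatorname{Var}(f(z_i)\mid Y_1,\dots,Y_{i-1})\bigr)\ge cns^2 .
\]

By \eqref{eq:code2} and Lemma~\ref{lem:approx}, each entry of $V_Q$ is an integer variable with absolute mean at most $C$.
Comparison with the distribution $2^{-|i|}/3$ on $\ZZ$ bounds its Shannon entropy by a constant.
Thus $H(V_\cS)\le C|\cS|$.

Choose cubes $Q_i\in\cS$ of level $j$ with $z_i\in Q_i$.
The value $\hat f_{Q_i}(z_i)$ is a function of $V_\cS$.
By \eqref{eq:code1}, $Y_i-\hat f_{Q_i}(z_i)$ has second moment at most $\sigma^2+C\eta_j^2$.
The Gaussian distribution maximizes differential entropy for a given second moment, so $I(f;Y\mid V_\cS)\le\frac n2\log(1+C\eta_j^2/\sigma^2)$.
Hence
\[
cns^2\le I(f;Y)\le H(V_\cS)+I(f;Y\mid V_\cS)\le C|\cS|+Cc_1^2ns^2 .
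\]
For small $c_1$, the last term can be absorbed on the left.
\end{proof}

The next proof uses the link between covering numbers and small-ball probabilities due to \citet{kuelbs}.

\begin{lemma}[Small balls on a tree]\label{lem:ball}
There is a constant $C_1\ge1$ such that every tree $\cS$ satisfies
\[
\Pr\bigl(\|f\|_Q\le C_1\eta_Q\ \text{ for all }Q\in\cS\bigr)\ge e^{-C|\cS|}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:approx}, there is a constant $K$ such that each of the events $\{\|f\|_\cX\le K\}$ and $\{e_Q\le K\}$, $Q\in\cS$, has probability at least $1/2$.
By (F3), their intersection has probability at least $2^{-|\cS|-1}$.
On this intersection, $V_\cS$ takes at most $C^{|\cS|}$ values, by \eqref{eq:code2}.
So it contains a set $F$ of paths, of probability at least $e^{-C|\cS|}$, on which $V_\cS$ is constant.

Two independent copies $f,f'$ both lie in $F$ with probability at least $e^{-2C|\cS|}$.
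They then share the polynomials $\hat f_Q$, and \eqref{eq:code1} gives $\|f-f'\|_Q\le2(K+C)\eta_Q$ for all $Q\in\cS$.
The lemma follows because $(f-f')/\sqrt2$ has the same law as $f$.
\end{proof}

\end{document}
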